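# Minimal Actuator Placement with Small Energy and Time Margins: An Õ(√n)-Approximation for Well-Conditioned Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzoumas, Rahimian, Pappas and Jadbabaie asked for the fewest actuated states that make an $n$-state linear system controllable and keep the energy of a given transfer below a bound. Their logarithmic guarantee rests on a supermodularity property that is now known to fail. We give a randomized algorithm that is allowed a factor $1+c$ more energy and more time, and whose expected approximation factor is $O(\min\{m(L/c)^3,\sqrt n\,(L/c)^{3/2}\})$. Here $L$ is the logarithm of a condition number that accounts for $n$, $1/c$, the size of the dynamics and the smallest eigenvalue of the optimal Gramian, and $m$ is the number of freely designed, normalized inputs needed to attain that eigenvalue. The running time is polynomial in $n$, $L$ and $1/c$. For stable systems over an infinite horizon, only the energy margin is needed. Under the randomized Exponential Time Hypothesis, the exponent $1/2$ is optimal, and without the time margin no factor $n^{1-\varepsilon}$ is possible. Both lower bounds hold even for $L=O(\log^2 n)$.

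## I. Introduction

Power grids, neural circuits and other large networks can be actuated at only a few of their nodes. A placement that makes such a network controllable may still require an unusable amount of input energy. For this reason, [1] asked for a smallest actuator set that ensures controllability and also meets an energy bound for a prescribed transfer.

Controllability alone can be approximated within $O(\log n)$, and this is optimal unless P = NP [2]. The main theorem of [1] asserts a similar guarantee with the energy constraint: the bound is exceeded by at most a factor $1+c$, and the approximation factor is logarithmic in $n$ and in the inverse of a smallest Gramian eigenvalue. Its proof uses the implication $0\preceq X\preceq Y\Rightarrow X^2\preceq Y^2$. Olshevsky [3] observed that this implication is false, and showed that control energy need not be supermodular.

Later work did not determine the correct factor. Guarantees based on approximate supermodularity [6]–[8] deteriorate polynomially with ratios of eigenvalues. Minimal reachability is hard to approximate within $2^{\log^{1-\varepsilon}n}$ under a standard hypothesis [4]; see also the survey [5]. That result imposes no controllability or conditioning, so it does not exclude a factor of the form stated in [1].

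In this paper, we determine the approximation exponent when the logarithmic condition number $L$, defined in Section II, is polylogarithmic in $n$.

- With any fixed relative margin in energy and time, a randomized algorithm achieves the expected factor $O(\sqrt n\,L^{3/2})$. It also achieves $O(mL^3)$ when $m$ freely designed inputs attain the required smallest Gramian eigenvalue. Stable systems over an infinite horizon need no time margin.
- Under the randomized Exponential Time Hypothesis (ETH), no factor $n^{1/2-\varepsilon}$ is possible with these margins, and no factor $n^{1-\varepsilon}$ is possible at an exact finite deadline.

Our factor is larger than the one stated in [1]. Section IV shows that, under the same hypothesis, no polynomial-time algorithm has the guarantee of [1, Theorem 1]. We know of no earlier valid guarantee for this problem that is polynomially better than $n$ and polylogarithmic in the conditioning.

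In place of supermodularity, we assign each actuator a leverage that depends on frequency, and we bound the total leverage of every actuator set. The algorithm combines this bound with Clarkson's reweighting method [9] and the leave-one-out argument used for matrix leverage scores [10].

Section II formulates the problem, and Section III presents the algorithm and the lower bounds. Section IV discusses an example and the guarantee of [1], and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

*Notation.* We write $\mathcal V=[n]=\{1,\dots,n\}$. For $\Delta\subseteq\mathcal V$, the diagonal matrix $I_\Delta$ has ones in the positions of $\Delta$ and zeros elsewhere. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $X^*$ is the conjugate transpose.

### A. Actuator Placement Model

Consider $\dot x=Ax+I_\Delta u$, where $A\in\mathbb R^{n\times n}$ and $\Delta$ is the actuator set. Its Gramian over a horizon $T$ is
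$$\Gamma_\Delta(T)=\int_0^T e^{At}I_\Delta e^{A^Tt}\,dt .$$
The system is controllable exactly when $\Gamma_\Delta(T)\succ0$, a condition that does not depend on $T>0$.

### B. Transfer Energy and Time Margin

For a transfer from $x(t_0)=x_0$ to $x(t_1)=x_1$, put $\tau=t_1-t_0$, and let $v$ be the unit vector along $x_1-e^{A\tau}x_0$. The normalized minimum energy is $v^T\Gamma_\Delta(\tau)^{-1}v$.

A *time margin* $c$ replaces $\Gamma_\Delta(\tau)$ by $\Gamma_\Delta((1+c)\tau)$ and keeps $v$. Thus the input may start at $t_0-c\tau$, on the free trajectory through $x_0$. If $x_0$ is an equilibrium, the same transfer is simply given the time $(1+c)\tau$.

### C. Actuator Placement Problem

The problem of [1] is
$$\text{minimize }|\Delta|\quad\text{subject to}\quad\Gamma_\Delta(\tau)\succ0,\quad v^T\Gamma_\Delta(\tau)^{-1}v\le E.\tag{I}$$
For $\lambda>0$, Problem (I$_\lambda$) replaces the first constraint by $\Gamma_\Delta(\tau)\succeq\lambda I$. The two problems have the same optimum when $\lambda$ is the smallest Gramian eigenvalue of a solution to (I). We assume that (I$_\lambda$) is feasible, and denote a solution by $\Delta^\star$ and its size by $l^\star$.

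Fix $0<c\le1$ and a number
$$\kappa\ge\max\Big\{8,\ n,\ \frac1c,\ \frac\tau\lambda,\ \tau\|A\|,\ \max_{0\le t\le\tau}\|e^{At}\|\Big\},\qquad L=\ln\kappa .$$
Let $m$ be the least number of columns of a real matrix $B_0$ with $\|B_0\|\le1$ and
$$\int_0^\tau e^{At}B_0B_0^Te^{A^Tt}\,dt\succeq\lambda I .$$
The columns of $B_0$ need not be coordinate vectors, and $m\le l^\star$. The algorithm knows neither $m$ nor $B_0$.

## III. Minimal Actuator Sets with Energy and Time Margins

We first introduce an auxiliary objective that is finite on every set. We then show how to reduce it with few actuators, derive the guarantee for Problem (I), and discuss its quality.

Replacing $(A,E,\lambda)$ by $(\tau A,\tau E,\lambda/\tau)$, we take $\tau=1$ in the algorithms and their analysis. Then $\|e^{At}\|\le\kappa^{1+t}$ for all $t\ge0$.

### A. An Auxiliary Problem

Set
$$\alpha=20L/c,\quad\beta=2\alpha,\quad\eta=\kappa^{-21},\quad\gamma(t)=e^{2\alpha(t-1-c/2)},\quad\rho=\max\{1,\gamma\}.$$
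We attach a weak fictitious input to every state, using $B_\Delta=[\,I_\Delta\ \ \sqrt\eta I\,]$, and replace the deadline by the penalty $\rho$. Define
$$Z_\Delta=\int_0^\infty\frac{e^{At}B_\Delta B_\Delta^Te^{A^Tt}}{\rho(t)}\,dt,\qquad W=\frac{vv^T}{E}+\kappa^{-4}I,\qquad\psi(\Delta)=\sqrt{\operatorname{tr}(WZ_\Delta^{-1})}.$$
As in [1], a small penalty on all directions enforces controllability.

**Proposition 1.** *We have $\psi(\emptyset)\le\kappa^{11}$ and $\psi(\mathcal V)\le1+c/10$. If $\psi(\Delta)\le1+c/4$, then $\Delta$ renders the system controllable and $v^T\Gamma_\Delta(1+c)^{-1}v\le(1+c)E$.*

The objective is itself a minimum input norm. Call a signal on $[0,\infty)$ with $2n$ rows a *$\Delta$-input* if its rows in $\mathcal V\setminus\Delta$ vanish, and put
$$\mathcal RU=\int_0^\infty e^{At}B_{\mathcal V}U(t)\,dt .$$
By least squares, $\psi(\Delta)^2$ is the minimum of $\int\rho\|U\|_F^2$ over $\Delta$-inputs with $\mathcal RU=W^{1/2}$. The minimizer is
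$$U_\Delta(t)=\rho(t)^{-1}B_\Delta^Te^{A^Tt}Z_\Delta^{-1}W^{1/2}.$$

We also use the norm $\|U\|_*^2=\int(1+\gamma)\|U\|_F^2$, noting that $\rho\le1+\gamma\le2\rho$. By Plancherel's theorem, the Laplace transform $\hat U$ satisfies
$$\|U\|_*^2=\int\|\hat U(s)\|_F^2\,d\sigma(s).\tag{1}$$
Here $\sigma$ has density $1/(2\pi)$ on the line $\operatorname{Re}s=0$ and density $e^{-\alpha(2+c)}/(2\pi)$ on the line $\operatorname{Re}s=-\alpha$. Let $\mu_\Delta$ be the probability measure proportional to $\|\hat U_\Delta\|_F^2\,d\sigma$.

### B. Approximation Algorithm for the Auxiliary Problem

For $S\subseteq\mathcal V$, define
$$X_S=\int_0^\infty e^{-2\beta t}e^{At}B_SB_S^Te^{A^Tt}\,dt,\qquad Q_S(s)=B_S^T\big((s+2\beta)I-A^T\big)^{-1}X_S^{-1}B_S .$$
We call $q_i^S(s)=(Q_S(s))_{ii}$ the *leverage* of $i\in S$ at frequency $s$. Where it is small, the other actuators can reproduce the effect of $i$.

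**Proposition 2 (Total Leverage).** *There is $D=O(mL^2/c)$ such that, for every $S$ and all $\operatorname{Re}s\ge-\alpha$,*
$$\|I-Q_S(s)\|\le1,\qquad\sum_{i\in S}|q_i^S(s)|\le D .$$

The first inequality is classical, since $I-Q_S$ is a characteristic function [11]. The second rests on a bound for the defects of Möbius transforms of a matrix. Gamal' [12] proved a related bound for contractions of finite multiplicity that are similar to isometries.

Given the current set $\Delta$ and a sample $S$, we score each state by its leverage on the frequencies now in use:
$$w_i(\Delta,S)=\int|q_i^{S\cup\{i\}}|\,d\mu_\Delta\quad(i\notin S),\qquad w_i(\Delta,S)=0\quad(i\in S).$$
These scores lie in $[0,2]$. The next inequality takes the role of supermodularity.

**Proposition 3.** *For all $\Delta,S\subseteq\mathcal V$,*
$$\psi(\Delta\cup S)\le1+\frac c{10}+2\psi(\Delta)\Big(\sum_{i\in\Delta^\star}w_i(\Delta,S)\Big)^{1/2}.$$

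Hence a sample either reduces $\psi$ or assigns a substantial score to the optimal set.

**Algorithm 1.** *Input:* a set $\Delta$ and $0<\delta\le1/2$.

1. For each $k=1,2,4,\dots$ with $k<n$, set $\pi\leftarrow(1,\dots,1)$ and repeat the following $\lceil17n^3/\delta^2\rceil$ times.
   - Draw $k$ states independently with probabilities proportional to $\pi$. Let $S$ be the set of states drawn.
   - If $\psi(\Delta\cup S)\le1+c/8+\delta\psi(\Delta)$, return $\Delta\cup S$.
   - Otherwise, compute $\tilde w_i$ with $w_i\le\tilde w_i\le\min\{2,w_i+1/n\}$, and set $\pi_i\leftarrow\pi_i(1+\tilde w_i)$ for all $i$.
2. Return $\mathcal V$.

**Proposition 4.** *The output $\Delta'$ of Algorithm 1 satisfies $\psi(\Delta')\le1+c/8+\delta\psi(\Delta)$ and $\mathbb E|\Delta'\setminus\Delta|=O(l^\star D/\delta^2)$.*

### C. Approximation Algorithm for Problem (I)

**Algorithm 2.** Start from $\Delta=\emptyset$. Update $\Delta$ by Algorithm 1 with $\delta=1/2$ a total of $\lceil16L\rceil+1$ times. Update it once more with $\delta=c/24$, and return it.

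**Theorem 1 (Approximation Efficiency of Algorithm 2).** *Suppose that (I$_\lambda$) is feasible. Algorithm 2 runs in time polynomial in the input size, $L$ and $1/c$. Its output always renders the system controllable and satisfies*
$$v^T\Gamma_\Delta((1+c)\tau)^{-1}v\le(1+c)E.\tag{2}$$
*Moreover,*
$$\frac{\mathbb E|\Delta|}{l^\star}=O\Big(\min\big\{m(L/c)^3,\ \sqrt n\,(L/c)^{3/2}\big\}\Big).\tag{3}$$

The theorem applies to Problem (I) with $\lambda$ equal to the smallest Gramian eigenvalue of any optimal set. This value need not be known. One can try $L=4,8,16,\dots$ up to $n$, skip the values for which $\tau A-\alpha I$ is not Hurwitz, and keep the smallest controllable output that satisfies (2), or else $\mathcal V$. If the true $L$ exceeds $n/2$, then $\mathcal V$ already satisfies (3).

The random-network experiments of [1] use the infinite-horizon Gramian. There the time margin disappears.

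**Corollary 1 (Stable Systems).** *Let $A$ be Hurwitz and let (I$_\lambda$) be feasible for $\tau=\infty$. Put $g=\|\Gamma_{\mathcal V}(\infty)\|$, and take $L=\ln\kappa$ with $\kappa\ge\max\{8,n,1/c,g/\lambda,g\|A\|\}$. In time polynomial in the input size, $L$ and $1/c$, a randomized algorithm finds a controllable $\Delta$ that satisfies $v^T\Gamma_\Delta(\infty)^{-1}v\le(1+c)E$ and (3).*

### D. Quality of Approximation

The randomized ETH implies that no bounded-error algorithm decides 3-colorability of graphs with $n_G$ vertices in time $2^{o(n_G)}$ [17].

**Theorem 2 (Lower Bounds).** *Assume the randomized ETH and fix $\varepsilon>0$. Consider feasible instances of (I$_\lambda$) with rational $A,x_1,E,\lambda$, with $x_0=0$, and with $L=O_\varepsilon(\log^2n)$. Neither of the following guarantees can be met, with probability $2/3$, by a randomized polynomial-time algorithm that returns a controllable set $\Delta$:*

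*(a) $v^T\Gamma_\Delta(n\tau)^{-1}v\le nE$ and $|\Delta|\le n^{1/2-\varepsilon}l^\star$;*

*(b) $v^T\Gamma_\Delta(\tau)^{-1}v\le nE$ and $|\Delta|\le n^{1-\varepsilon}l^\star$.*

*Both statements hold for $\tau=4$. Statement (a) holds even when $m=O(\sqrt n)$, and also for Hurwitz $A$ with $\tau=\infty$.*

Under this hypothesis, (a) shows that the exponents of $n$ and $m$ in (3) cannot be lowered. Statement (b) shows that the time margin cannot be removed, even in exchange for $n$ times more energy.

The proof uses a noise-tolerant hardness lemma for sparse real solutions, which we prove with the expanders of [16] and a hashing idea in the spirit of Marx [14]. For binary codes, an $N^{1-\varepsilon}$ gap is due to Song; see [13]. We encode instances in eigenvectors as in [2], and (b) adapts the self-composition of [15].

## IV. Examples and Discussion

### A. The Case of an Oscillator Network

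Let $A$ be skew-symmetric, with simple eigenvalues at mutual distance at least $4\pi/\tau$. Choose a real unit vector $B_0$ whose components in an orthonormal eigenbasis all have modulus $n^{-1/2}$. For frequencies separated by at least $\theta$, the inequality of [18] states that
$$\int_0^\tau\Big|\sum_jy_je^{\mathrm i\omega_jt}\Big|^2dt\ge(\tau-2\pi/\theta)\|y\|^2 .$$
Thus $m=1$ whenever $\lambda\le\tau/(2n)$. Theorem 1 then gives the polylogarithmic factor $O((L/c)^3)$, however many states the optimum must actuate.

### B. The Logarithmic Guarantee of [1]

The objective used in [1] is
$$\phi(\Delta)=v^T(\Gamma_\Delta+\epsilon I)^{-1}v+\epsilon\sum_{i<n}\bar v_i^T(\Gamma_\Delta+\epsilon^2I)^{-1}\bar v_i,$$
where the $\bar v_i$ complete $v$ to an orthonormal basis. For the constraint $\phi\le E'$, [1, Theorem 1] states a factor of at most $1+\log\big(n/(\epsilon(E'-\phi(\mathcal V)))\big)$.

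Consider the instances that the proof of Theorem 2(b) builds from colorable graphs. They have a known set $\Delta_0$ with $\Gamma_{\Delta_0}\succeq\lambda I$, contained in a small feasible set, and both $|\log E|$ and $|\log\lambda|$ are $O(\log^2n)$. Take $E'=3E$ and $\epsilon=\min\{1/E',\lambda,\lambda E/n\}$. Every feasible set has $\phi\le2E$, so the stated factor is $O(\log^2n)$.

On the other hand, $\Gamma_\Delta+\epsilon I\preceq2\Gamma_{\Delta\cup\Delta_0}$. So $\phi(\Delta)\le E'$ gives energy at most $6E$ for $\Delta\cup\Delta_0$. Such a set would distinguish the two cases of the reduction. Under the randomized ETH, no polynomial-time algorithm therefore has the stated guarantee.

## V. Concluding Remarks

For instances with polylogarithmic $L$, and under the randomized ETH, the approximation exponent of energy-constrained actuator placement is $1/2$ with fixed energy and time margins. It is $1$ at an exact finite deadline. With the margins, the factor is polylogarithmic whenever $m$ is. We have not optimized the powers of $L$ and $1/c$, and we do not know a deterministic algorithm with the same guarantee.

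## Appendix: Proofs of the Main Results

### A. Proposition 1

Let $U^\star$ be the minimum-energy input with $\mathcal RU^\star=W^{1/2}$ that is supported on $[0,1]$ and uses only the rows in $\Delta^\star$. Its energy is
$$\operatorname{tr}\big(W\Gamma_{\Delta^\star}(1)^{-1}\big)\le1+n\kappa^{-4}/\lambda\le1+\kappa^{-2}.$$
On $[0,1]$ we have $\gamma\le\kappa^{-20}$. Since $\kappa^{-2}\le c/8$,
$$\|U^\star\|_*\le1+c/10.\tag{4}$$
This bounds $\psi(\mathcal V)$. The bound on $\psi(\emptyset)$ follows from $Z_\emptyset\succeq\eta\Gamma_{\Delta^\star}(1)$.

In the integral for $Z_\Delta$, the fictitious inputs contribute at most $2\eta\kappa^6I$ on $[0,1+c]$. The whole integral beyond $1+c$ is at most $2\kappa^6e^{-\alpha c}(2\alpha-2L)^{-1}I$. Hence
$$Z_\Delta\preceq\Gamma_\Delta(1+c)+2\kappa^{-14}I .$$
If $\psi(\Delta)\le1+c/4$, then $\psi(\Delta)^2\le1+9c/16<2$, and so $Z_\Delta\succeq\kappa^{-4}I/2$. Therefore $\Gamma_\Delta(1+c)\succeq(1-4\kappa^{-10})Z_\Delta\succ0$, and
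$$v^T\Gamma_\Delta(1+c)^{-1}v\le\frac{1+9c/16}{1-4\kappa^{-10}}\,E\le(1+c)E.\qquad\blacksquare$$

### B. Proposition 2

Put $F=X_S^{-1/2}(A-\beta I)X_S^{1/2}$ and $G=X_S^{-1/2}B_S$. The Lyapunov equation for $X_S$ gives $F+F^T=-GG^T$. For $x=\operatorname{Re}z>0$, write $R=R(z)=(zI-F)^{-1}$, so that $\|R\|\le1/x$.

We have $Q_S(s)^T=G^TR(s+\beta)G$, where $\operatorname{Re}(s+\beta)\ge\alpha$. The first claim follows from the identity
$$I-(I-G^TRG)^*(I-G^TRG)=2x\,G^TR^*RG\succeq0 .$$

For the second, let $C=(\bar zI+F)R$. Expanding gives
$$I-CC^*=2x\,RGG^TR^*,\qquad I-C^*C=2x\,R^*GG^TR .$$
Thus the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $C$ are at most one, and
$$2x\|RG\|_F^2=2x\|G^TR\|_F^2=\sum_j(1-\sigma_j^2).\tag{5}$$

Repeat this construction with $B_0$ in place of $B_S$, obtaining a discounted Gramian $Y$ and a contraction $C_0$. Since $I-C_0C_0^*$ has rank at most $m$, the first $n-m$ singular values of $C_0$ equal one. Moreover, $C=HC_0H^{-1}$ for $H=X_S^{-1/2}Y^{1/2}$.

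Both $X_S$ and $Y$ lie between $\eta\lambda e^{-2\beta}I$ and $\kappa^2I$. For $X_S$, the lower bound comes from the fictitious inputs and $\Gamma_{\mathcal V}(1)\succeq\lambda I$. Hence $\|H\|\|H^{-1}\|\le\kappa^{104/c}$, and
$$\prod_{j>n-m}\sigma_j\le\kappa^{104m/c}\prod_{j>n-m}\sigma_j(C_0)=\kappa^{104m/c}|\det C| .$$
If $\det C\ne0$, it follows that $\prod_{j\le n-m}\sigma_j\ge\kappa^{-104m/c}$. Use $1-\sigma^2\le-2\ln\sigma$ for these $n-m$ values, and bound each remaining term by one. This gives
$$\sum_j(1-\sigma_j^2)\le m+208mL/c=:d.\tag{6}$$
The determinant vanishes at only finitely many $z$, so (6) holds everywhere by continuity.

By Cauchy–Schwarz, (5) and (6),
$$\sum_i|(G^TR^2G)_{ii}|\le\|G^TR\|_F\|RG\|_F\le\min\Big\{\frac d{2x},\frac{\|G\|_F^2}{x^2}\Big\}.$$
Here $\|G\|_F^2=-2\operatorname{tr}F\le2n(\kappa+\beta)\le\kappa^3\alpha$. Since $R(z)=\int_0^\infty R(z+t)^2dt$,
$$\sum_{i\in S}|q_i^S(s)|\le\int_\alpha^{\kappa^3\alpha}\frac d{2x}\,dx+\int_{\kappa^3\alpha}^\infty\frac{\kappa^3\alpha}{x^2}\,dx=\frac32dL+1=:D.\qquad\blacksquare$$

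### C. Proposition 3

All signals below have entries in the commutative convolution algebra of real measures $f$ on $[0,\infty)$ with $\int e^{\alpha t}d|f|<\infty$. We identify them with their Laplace transforms, so products denote convolutions. For scalar $f$, Fubini's theorem gives
$$\mathcal R(fU)=f[A]\,\mathcal RU,\qquad f[A]=\int e^{At}\,df(t).\tag{7}$$

For any set $T$, the function $Q_T$ is the transform of the $T$-input $e^{-2\beta t}B_T^Te^{A^Tt}X_T^{-1}B_T$, which $\mathcal R$ maps to $B_T$. Let $J=\Delta^\star\setminus S$. For $i\in J$, the $i$th column $\theta_i$ of $I-Q_{S\cup\{i\}}$ therefore satisfies $\mathcal R\theta_i=0$. Write
$$\theta_i=p_ie_i-f_i,\qquad p_i=1-q_i^{S\cup\{i\}},$$
where $f_i$ is an $S$-input. By Proposition 2, $|p_i|^2+\|f_i\|^2\le1$ on the support of $\sigma$.

Put $p=\prod_{i\in J}p_i$ and $p_{-i}=\prod_{j\in J\setminus\{i\}}p_j$, and let $u_i$ be row $i$ of $U^\star$. Define
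$$U'=pU^\star-\sum_{i\in J}p_{-i}\theta_iu_i=p\sum_{i\in\Delta^\star\cap S}e_iu_i+\sum_{i\in J}p_{-i}f_iu_i .$$
The second expression shows that $U'$ is an $S$-input. The first, together with (7), gives $\mathcal RU'=p[A]W^{1/2}$. Hence $U'+(1-p)U_\Delta$ is a $(\Delta\cup S)$-input that reaches $W^{1/2}$.

At each frequency, Cauchy–Schwarz gives
$$\|U'\|_F^2\le\Big(|p|^2+\sum_{i\in J}|p_{-i}|^2(1-|p_i|^2)\Big)\|U^\star\|_F^2\le\|U^\star\|_F^2 .$$
The last step holds because the bracket is the probability of at most one failure in independent trials with success probabilities $|p_i|^2$. By (1) and (4), $\|U'\|_*\le1+c/10$.

Finally, $|1-p|^2\le2|1-p|\le2\sum_{i\in J}|1-p_i|$. Therefore
$$\|(1-p)U_\Delta\|_*^2\le2\|U_\Delta\|_*^2\sum_{i\in J}w_i\le4\psi(\Delta)^2\sum_{i\in J}w_i .$$
The triangle inequality completes the proof. ∎

### D. Proposition 4

The bound on $\psi(\Delta')$ follows from the stopping test and Proposition 1.

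For the size, fix a round and condition on its past. Let $i_1,\dots,i_k$ be its draws, let $i_0$ be one more independent draw, and put $T=\{i_0,\dots,i_k\}$. By exchangeability,
$$\mathbb E\,\frac{\sum_i\pi_iw_i(\Delta,S)}{\sum_i\pi_i}=\frac1{k+1}\,\mathbb E\sum_{j=0}^kw_{i_j}\big(\Delta,\{i_l:l\ne j\}\big)\le\frac D{k+1}.$$
Indeed, the $j$th term is zero if $i_j$ is repeated, and equals $\int|q^T_{i_j}|\,d\mu_\Delta$ otherwise, so Proposition 2 applies. Since $k<n$, each round increases $\ln\sum_i\pi_i$ by at most $(D+1)/k$ in expectation.

If the test fails, Proposition 3 gives $\sum_{i\in\Delta^\star}w_i>\delta^2/4$. Since $\ln(1+w)\ge w/2$ on $[0,2]$, the average of $\ln\pi_i$ over $\Delta^\star$ then grows by at least $\delta^2/(8l^\star)$. This average never exceeds $\ln\sum_i\pi_i$. So the number $t$ of failed rounds for a given $k$ satisfies
$$\frac{\delta^2}{8l^\star}\,\mathbb Et\le\ln n+(\mathbb Et+1)\frac{D+1}k .$$

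Let $k^\star$ be the least power of two that is at least $16l^\star(D+1)/\delta^2$. If $k^\star\ge n$, the size bound is trivial. Otherwise, if the algorithm reaches $k^\star$, then $\mathbb Et\le16l^\star\delta^{-2}\ln n+1\le17n^2/\delta^2$. By Markov's inequality, it continues beyond $k^\star$ with probability at most $1/n$. Thus $\mathbb E|\Delta'\setminus\Delta|\le k^\star+1$. ∎

### E. Theorem 1 and Corollary 1

After $j$ calls with $\delta=1/2$, we have $\psi\le2(1+c/8)+2^{-j}\kappa^{11}$. So $\psi\le3$ before the last call, and $\psi\le1+c/4$ after it. Proposition 1 gives controllability and (2). Proposition 4 gives
$$\mathbb E|\Delta|=O\big(l^\star D(L+c^{-2})\big)=O\big(l^\star m(L/c)^3\big).$$
The ratio $\mathbb E|\Delta|/l^\star$ is also at most $n/l^\star$. Taking the geometric mean of these two bounds and using $m\le l^\star$ proves (3).

There are polynomially many rounds, so it remains to compute the scores. For a leverage function $q$ and an integer $j\ge0$,
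$$\int|q|^{2j}d\mu_\Delta=\|q^jU_\Delta\|_*^2/\|U_\Delta\|_*^2 .$$
On each side of $t=1+c/2$, the signal $q^jU_\Delta$ is the output of an autonomous linear system of dimension polynomial in $n$ and $j$. These norms, like $X_S$ and $Z_\Delta$, are thus Gramian integrals. A Bernstein polynomial of degree $O(n^4)$ approximates $\sqrt x$ on $[0,4]$ within $1/(4n)$. Applying it to $|q|^2$ yields the required $\tilde w_i$.

Polynomially many bits suffice for these computations. The integrands have at most exponential size and exponentially decaying tails, so Taylor expansion and interval doubling evaluate the Gramians. The eigenvalues of $X_S$ and $Z_\Delta$ are at least $\kappa^{-O(1/c)}$. The analysis is unchanged if the test overestimates $\psi(\Delta\cup S)-\delta\psi(\Delta)$ by up to $c/8-c/10$.

For the corollary, let $\Sigma(t)=e^{At}\Gamma_{\mathcal V}(\infty)e^{A^Tt}$. Then $\dot\Sigma=-e^{At}e^{A^Tt}\preceq-\Sigma/g$. Hence $\Sigma(t)\preceq ge^{-t/g}I$ and $\|e^{At}\|^2\le g/\lambda$. Truncating the Gramian of $\Delta^\star$ or of $B_0$ at time $3gL$ removes at most $g\kappa^{-3}I\preceq(c/8)\lambda I$.

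Now apply Theorem 1 with this horizon and with parameters $E/(1-c/8)$, $\lambda/2$, $c/2$ and $\kappa^3$. Neither $l^\star$ nor $m$ increases, and $(1+c/2)/(1-c/8)\le1+c$. ∎

### F. A Lemma on Sparse Solutions

We use the theorem of Kalev and Ta-Shma [16] in the following form. Let $p$ be prime and $15\le d\le d'\le p$. Let $\mathcal F$ be a set of at most $K$ polynomials over $\mathbb F_p$ of degree less than $d'$. Then the number of distinct tuples $(s,f(s),f'(s),\dots,f^{(d-1)}(s))$, with $s\in\mathbb F_p$ and $f\in\mathcal F$, is at least $(1-\xi)p|\mathcal F|$, where
$$\xi=\frac{d'(d+1)}{2p}(pK)^{1/(d+1)}.$$
Consequently, for uniform $s$, on average at most $2\xi|\mathcal F|$ members of $\mathcal F$ share their residue modulo $(X-s)^d$ with another member.

**Lemma 1.** *Fix an integer $h\ge4$. From a graph with sufficiently many vertices $n_G$, one can compute $M\in\{0,\pm1\}^{N\times N}$ and $b\in\{0,1\}^N$ in time $N^{O(1)}=2^{O(\sqrt{n_G}\log n_G)}$, such that the following hold with $K=N^{1-2/h}$ and $\zeta=2^{-O(\log^2N)}$.*

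*(i) If the graph is 3-colorable, then $b=\sum_{i\in J^\star}M_i$ for a set $J^\star$ of at most $N^{1/h}$ columns.*

*(ii) Otherwise, for every set $J$ of at most $K$ columns, there is a real vector $y_J$ with $b^Ty_J=1$, $\|y_J\|\le1/\zeta$, and $M_i^Ty_J=0$ for all $i\in J$.*

*Proof.* Let $r=\lceil\sqrt{n_G}\rceil$, and take a prime $p\in[r^{5h},2r^{5h}]$. Put $d=2(h-1)r$, $d'=d+r$ and $N=p^{2hr}$. Then $K=p^{d-2r}$, and for large $r$,
$$\xi\le2h^2r^2p^{-1/h}<1/(16r^2).$$
Split the vertices into $r$ blocks of size at most $r$. Encode a coloring of block $i$ as a polynomial $a_i$ of degree less than $r$ with coefficients in $\{0,1,2\}$. Let $H_s(a)=X^da\bmod(X-s)^d$.

For every $I\subseteq[r]$ with $|I|\le2$, and every tuple of seeds $s\in\mathbb F_p^{[r]\setminus I}$, create a *table* of real unknowns. Its entries are indexed by $(y,a_I)$, where $y\in\mathbb F_p[X]$ has degree less than $d$ and $a_I$ properly colors the union of the blocks in $I$. For $i\in I$ and $s_i\in\mathbb F_p$, the *projection*
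$$(y,a_I)\mapsto(y+H_{s_i}(a_i),\,a_{I\setminus\{i\}})$$
maps this table to the table of $I\setminus\{i\}$ with seeds $(s,s_i)$. For each projection, require every entry of its target table to equal the sum of its preimages. Require every table with $I=\emptyset$ to sum to one.

There are at most $r^2p^r\le N^{1/h}$ tables, each with at most $9^rp^d$ entries. So there are at most $N$ unknowns and $N$ equations, and padding with zeros gives $Mx=b$. Given a proper coloring, put a one at $(\sum_{i\notin I}H_{s_i}(a_i),a_I)$ in each table and zeros elsewhere. This proves (i).

For (ii), set $\zeta=(4N)^{-\lceil5\log_2N\rceil-6}$. By orthogonal projection, it suffices to derive a proper coloring from any $x$ with at most $K$ nonzero entries and $\|Mx-b\|<\zeta$.

Call an entry *$l$-heavy* if its modulus is at least $(4N)^{-l}$. A uniform $s\in\mathbb F_p^r$ picks one table for each $I$, together with the projections between them. Let $t_l$ be the expected number of $l$-heavy entries in the picked tables. Then $1\le t_1\le t_2\le\dots\le K$, so some $j\le5\log_2N+1$ has $t_{j+5}\le2t_j$. For $l\le j+4$, the equations imply two facts about each projection:

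- (H1) An $l$-heavy entry has an $(l+1)$-heavy preimage.
- (H2) If an $l$-heavy entry shares its image with no other $(l+1)$-heavy entry, then that image is $(l+1)$-heavy.

Call a $(j+5)$-heavy entry *colliding* if a picked projection gives it the same image as another $(j+5)$-heavy entry. The table picked for $I$ does not depend on $s_i$ for $i\in I$. We can therefore apply [16] to the polynomials $y+X^da_i$, separately for each value of $a_{I\setminus\{i\}}$. The expected number of colliding entries is at most $4\xi t_{j+5}<t_j/(2r^2)$.

Some $I$ has on average at least $t_j/r^2$ entries that are $j$-heavy. Project them to $I=\emptyset$ in at most two steps, discarding colliding entries along the way. By (H2), the table of $\emptyset$ has on average more than $t_j/(2r^2)$ entries that are $(j+2)$-heavy. The projections commute, so every entry lies above a unique entry of that table. Hence, for some $s$, there is a $(j+2)$-heavy entry $y$ of that table with no colliding entry above it.

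By (H1), each table $\{i\}$ has a $(j+3)$-heavy entry above $y$, with some coloring $a_i$. It is the only $(j+5)$-heavy entry of that table above $y$. For $i'\ne i$, it has a $(j+4)$-heavy preimage in the table $\{i,i'\}$. By (H2), the image of this preimage in the table $\{i'\}$ is $(j+5)$-heavy, so it carries $a_{i'}$. Thus $(a_i,a_{i'})$ is proper for every pair, and the graph is 3-colorable. ∎

### G. Theorem 2

Take $M$ and $b$ from Lemma 1, with $h$ large in terms of $\varepsilon$. Let $P=\lceil C\log^2N\rceil$ for a sufficiently large constant $C=C(h)$, and put $\Lambda=2^{2hP}$ and $\tau=4$. We use the dual formula
$$v^T\Gamma_\Delta^{-1}v=\max\{(v^Tz)^2:\ z^T\Gamma_\Delta z\le1\}.$$
Here $z^T\Gamma_\Delta z$ is the total squared $L^2$ norm of the coordinates of $e^{A^Tt}z$ in $\Delta$.

**The common construction.** Take variables $y_\ell(\omega)\in\mathbb C^N$, for finitely many levels $\ell$ and integer frequencies $\omega$. They evolve by multiplication with $e^{\mathrm i\omega t}$. Put $\hat y_\ell(t)=\sum_\omega y_\ell(\omega)e^{\mathrm i\omega t}$.

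Each part below specifies a target form $f(y)$ and linear *tests* $g_1(y),\dots,g_{n_1}(y)$, with coefficients in $\mathbb Q(\mathrm i)$ of modulus at most $\Lambda$. The tests always include the *probes*, which are the coordinates of $2^{-P}\hat y_\ell(0)$ and $2^{-P}\hat y_\ell(\pi)$.

Add variables $y'_1,\dots,y'_{n_1+1}$, where $y'_j$ has frequency $2j$. The following forms are a basis of all linear forms in $(y,y')$:

- the coordinates of $2^{-P}y$;
- the forms $g_j(y)+y'_j$, for $j\le n_1$;
- the form $\sum_jy'_j$.

Use their real and imaginary parts as the coordinates $z\in\mathbb R^n$, and let $A^T$ generate the evolution in these coordinates. Define $x_1$ by $x_1^Tz=\operatorname{Re}f$, and put $E=\|x_1\|^{-2}$. These data are rational, and the energy of $\Delta$, divided by $E$, is the maximum of $(\operatorname{Re}f)^2$ subject to $z^T\Gamma_\Delta z\le1$.

To *select* a test means to actuate both states of $g_j+y'_j$. Let $\Delta_0$ consist of the states of the probes and of $\sum_jy'_j$. Suppose that $\Delta\supseteq\Delta_0$ and $z^T\Gamma_\Delta(4)z\le1$. Orthogonality on $[0,\pi]$ gives $\|y'\|\le\pi^{-1/2}$. So the selected tests have joint $L^2[0,4]$ norm at most $1+2\pi^{-1/2}<\sqrt5$. In particular, a selected test that involves only one frequency has modulus at most $2$. The probes read $\hat y_\ell$ over a full period, so Parseval's identity gives $\|y\|\le2^P$.

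In both parts $n=N^{\Theta(1)}$, and the coordinate change and its inverse have norm $2^{O(P)}$. Hence $\Gamma_{\Delta_0}(4)\succeq\lambda I$ for an explicit $\lambda=2^{-O(P)}$. Also $\|A\|$, $\|e^{At}\|$, $E$ and $1/E$ are at most $2^{O(P)}$. Thus we may take $L=O(\log^2n)$.

We will show that a colorable graph gives a small feasible set. For a non-colorable graph, every $\Delta$ up to a much larger size leaves $\Delta\cup\Delta_0$ with energy at least $n^2E$. That energy can be evaluated within a factor of two in polynomial time. So running an algorithm as in the theorem and checking its output would decide 3-colorability in time $2^{o(n_G)}$.

**Part (a).** Use one level and the frequencies $\omega\in[N]$. Add the tests $\Lambda M_i^Ty(\omega)$ for $i,\omega\in[N]$, called *links*, and let $f=\sum_\omega b^Ty(\omega)$. Then $n=\Theta(N^2)$ and $m\le|\Delta_0|=O(N)$.

If the graph is colorable, take $\Delta_0$ and select all links with $i\in J^\star$. The constraint $z^T\Gamma_\Delta z\le1$ then forces $|f|\le2N^2/\Lambda\le1$. So $l^\star=O(N^{1+1/h})$.

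Otherwise, let $|\Delta|\le NK$. At some frequency $\omega$, the links that meet $\Delta$ have an index set $J$ of size at most $K$. Put $y(\omega)=y_J$ and set all other variables to zero. Then $f=1$, while every coordinate in $\Delta\cup\Delta_0$ has modulus at most $2^{-P}/\zeta$ at all times. For large $C$, the energy is therefore at least $n^2E$, even over the horizon $4n$. The gap in size is $\Omega(N^{1-3/h})$, which exceeds $n^{1/2-\varepsilon}$.

For $\tau=\infty$, replace $(A,E,\lambda)$ by $(A-I,3^8E,3^{-8}\lambda)$. The new Gramians dominate $e^{-8}\Gamma_\Delta(4)$, and the pointwise upper bound still holds. The same argument applies.

**Part (b).** Take a tree with its root on level $h$ and its leaves on level $0$. Each internal node has $NP$ children, indexed by $(i,j)\in[N]\times[P]$. Put $\Omega_0=1$, $P'=2(h+1)P$, and for $\ell\in[h]$,
$$d_{\ell,i}=3\Omega_{\ell-1}(NP+i),\qquad k_\ell=2^{2h+8}NP\,\Omega_{\ell-1},\qquad\Omega_\ell=P'k_\ell .$$
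The root has frequency $0$. Child $(i,j)$ of a level-$\ell$ node $\nu$ has frequency $\omega_\nu+jd_{\ell,i}$. The *band* of $\nu$ is $[\omega_\nu-\Omega_\ell,\omega_\nu+\Omega_\ell]$. The integers $j(NP+i)$ are distinct, so the bands of the children are disjoint and lie inside the band of their parent.

Use the variables $y_\ell(\omega)$ for $\ell\in[h]$ and $|\omega|\le\Omega_h$, with the convention $y_0=0$. Let $f=b^Ty_h(0)$, and add two kinds of tests.

- For each child $\nu'=(i,j)$ of a level-$\ell$ node, the *link* of $\nu'$ is
$$\Lambda\big(M_i^Ty_\ell(\omega_{\nu'})-b^Ty_{\ell-1}(\omega_{\nu'})\big).$$
- The *wires* are the coordinates of $\Lambda\hat y_\ell(\varphi_\ell)$ and $\Lambda\hat y_\ell(\varphi'_\ell)$, where $\varphi_\ell$ and $-\varphi'_\ell-4$ lie in $[4/k_\ell,8/k_\ell]$. By the rational parametrization of the circle, we can choose $e^{\mathrm i\varphi_\ell}$ and $e^{\mathrm i\varphi'_\ell}$ in $\mathbb Q(\mathrm i)$ with $O(\log k_\ell)$ bits.

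During $[0,4]$, and modulo $2\pi$, the wires read $\hat y_\ell(t)$ at every $t$ with $8/k_\ell\le|t|\le\pi$, and at no $t$ with $|t|<4/k_\ell$. This gap is where the exact deadline is used. Since $\Omega_h=\Theta((NP^2)^h)$, we have $n=N^{h+1+o(1)}$.

*Colorable graphs.* Call a node *used* if its path from the root involves only indices $i\in J^\star$. Take $\Delta_0$, and select the wires and the links of all used nodes. This actuates $N^{1+o(1)}$ states. Suppose that $z^T\Gamma_\Delta z\le1$. For a level-$\ell$ node $\nu$ and $d=d_{\ell,i}$,
$$\sum_{j=0}^P(-1)^j\binom Pjy_\ell(\omega_\nu+jd)=\frac1{2\pi}\int_{-\pi}^\pi\hat y_\ell(t)e^{-\mathrm i\omega_\nu t}(1-e^{-\mathrm idt})^P\,dt.\tag{8}$$
For $|t|\le8/k_\ell$ we have $|1-e^{-\mathrm idt}|\le2^{-2h-1}$. This range contributes norm at most $2^{-(2h+1)P}\|y\|\le1/\Lambda$. The wires bound the rest by $2^P/\Lambda$.

Let $\epsilon_\ell$ be the maximum of $\Lambda|b^Ty_\ell(\omega_\nu)|$ over used nodes on level $\ell$, so that $\epsilon_0=0$. Multiply (8) by $M_i^T$, bound the terms with $j\ge1$ by the links, and sum over $i\in J^\star$. We obtain
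$$\epsilon_\ell\le N2^P\big(\epsilon_{\ell-1}+2+2\sqrt N\big).$$
Hence $\epsilon_\ell+1\le2^{2P}(\epsilon_{\ell-1}+1)$, and $|f|=\epsilon_h/\Lambda\le1$. So $l^\star\le N^{1+o(1)}$.

*Non-colorable graphs.* Let $|\Delta|\le K^h=N^{h-2}$. Mark a leaf if its link meets $\Delta$. For an internal node $\nu$, let $J(\nu)$ be the set of indices $i$ for which some child $(i,j)$ is marked, and mark $\nu$ if $|J(\nu)|>K$. A marked root would require more than $K^h$ marked leaves, so the root is unmarked.

Let $\chi_\ell$ be the $P'$-fold convolution of the uniform distribution on $\{-k_\ell,\dots,k_\ell\}$, scaled so that $\chi_\ell(0)=1$. It is supported on $[-\Omega_\ell,\Omega_\ell]$ and is largest at zero, so the scaling factor is at most $n$. The bound on the Dirichlet kernel gives
$$|\hat\chi_\ell(t)|\le n\Big(\frac\pi{(2k_\ell+1)|t|}\Big)^{P'}\le n2^{-P'}\qquad(4/k_\ell\le|t|\le\pi).\tag{9}$$

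Set $y'=0$. Define amplitudes $a_\nu$ and the variables $y$ from the top down, starting with amplitude one at the root. On the band of an unmarked node $\nu$ on level $\ell\ge1$, put
$$y_\ell(\omega)=a_\nu\,\chi_\ell(\omega-\omega_\nu)\,y_{J(\nu)},$$
and let $y_\ell$ vanish elsewhere. Give each child $\nu'=(i,j)$ of a level-$\ell$ node the amplitude $a_{\nu'}=M_i^Ty_\ell(\omega_{\nu'})$.

Every marked node receives amplitude zero, because either its parent is marked or its index $i$ belongs to the parent's set $J$. Thus $b^Ty_\ell(\omega_\nu)=a_\nu$ at every internal node. It follows that $f=1$ and that all links vanish, except possibly those of unmarked leaves, which do not meet $\Delta$.

Also $\|y_\ell(\omega)\|\le(N/\zeta)^h$ for all $\ell$ and $\omega$. Using (9) for the wires, every coordinate in $\Delta\cup\Delta_0$ has modulus at most $n^22^{-P}(N/\zeta)^h$ throughout $[0,4]$. For large $C$, the energy is therefore at least $n^2E$. The gap in size is $N^{h-3-o(1)}=n^{1-4/(h+1)-o(1)}$, which exceeds $n^{1-\varepsilon}$. ∎
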